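# Long Quantum Paths: Asymptotically Perfect Communication through Almost Every Noisy Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum path sends a carrier through several noisy channels in a superposition of orders. The receiver obtains the carrier and the noiseless system that controls the order. We determine the limit of such a path for $N$ copies of any *primitive* channel on $\mathbb C^d$, that is, any channel whose powers drive every input to one full-rank state $\sigma$. Up to operations at the receiver, the path converges to an explicit channel that depends only on $\sigma$ and on the group of unitary symmetries of the noise. The unassisted quantum capacity tends to its maximum $\log_2 d$ if and only if $\operatorname{Tr}[\sigma U]=0$ for every non-scalar symmetry $U$. The optimal infidelity of one deterministic transmission is then $\Theta(1/N)$, with channel-dependent constants. The condition holds for almost every channel in every dimension, including entanglement-breaking channels arbitrarily close to the completely depolarizing one. Perfect transmission remains achievable when arbitrary further channels must be crossed as well. We also evaluate the limiting quantum capacity of every primitive qubit channel that is not depolarizing.

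**Index Terms:** Quantum Capacity, Quantum Path, Quantum Switch, Causal Order, Symmetry.

## I. Introduction

### A. Motivation

When a carrier crosses noisy channels one after another, each channel can only reduce the information that survives. The capacity of such a *classical path* is at most that of its weakest link. The quantum SWITCH [2], [3] replaces the definite order with a superposition of orders. The order is governed by a control system, which is prepared independently of the message and delivered to the receiver. The resulting *quantum path* can outperform its weakest link.

Caleffi, Simonov and Cacciapuoti [1] asked for the ultimate rates of quantum paths, and studied paths made of two erasure or Pauli channels. Two basic questions lie behind their analysis. How much can a quantum path transmit when the noise has no special form? And if the weakest link no longer limits the rate, what does?

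We answer both questions for long paths made of copies of a primitive channel. For almost every channel, the path becomes noiseless as it grows. When it does not, the cause is a unitary symmetry of the channel.

### B. Related Work

Capacity activation by the SWITCH was found in [4], and heralded noiseless transmission of a qubit in [5]. Chiribella *et al.* [6] showed that two copies of an entanglement-breaking channel can form a perfect channel. They also proved that this is exceptional: two copies of a noisy qubit channel give unit capacity only if, in some basis, the channel is a mixture of the Pauli gates $X$ and $Y$. Bounds for general pairs of Pauli channels are studied in [1].

Longer paths have been examined mostly for depolarizing noise [7]–[10]. Chiribella, Wilson and Chau [10] superposed the $N$ cyclic orders of completely depolarizing channels. They obtained heralded transmission with error $O(1/N)$ and success probability tending to $1/d^2$, and proposed partially depolarizing channels for further study. Nested SWITCHes give exact heralded transmission through qubit Pauli channels, with asymptotic success probability about $0.067$ when all four Pauli probabilities are positive [11].

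Less is known about generic noise. Wu *et al.* [12] conjectured a strictly positive gain over the classical path for almost every channel, and proved it for the classical capacity of Pauli channels in two orders. For two random channels with large environments, the classical capacity of the SWITCH vanishes as the dimension grows [13]. To our knowledge, deterministic transmission with vanishing error was not known for any set of channels of positive measure.

Our proofs build on ideas from other settings. The use of Schur–Weyl duality is that of the random purification channel [16] and the random dilation superchannels [17], [18]. A link between random dilations and the SWITCH appears in [18]. Identifying a dilation from its stationary output is a known argument for matrix product states and quantum Markov chains [19], [20]. That a mixing channel transfers its input to its environments was exploited in [21]. Our limit channel has the form of communication with a bounded reference frame [22].

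### C. Outline and Contribution

Our contributions are the following.

- For every primitive channel, we identify the limit of the optimal quantum path through $N$ copies. The quantum, classical and private capacities converge to those of this limit (Theorem 1).
- We give a necessary and sufficient condition for the limit to be noiseless, and find the optimal order $1/N$ of the error (Theorem 2). Almost every channel satisfies the condition (Corollary 1).
- We extend perfect transmission to non-identical channels, under a condition on the limit points of the sequence of channels (Theorem 3).
- We evaluate the limiting quantum capacity for primitive qubit channels, and for pairs of Pauli channels with a primitive cascade. The one exception is purely depolarizing noise, for which we identify the limit channel but only bound its quantum capacity.

Section II contains preliminaries. Section III gives a lower and an upper bound for quantum paths. Section IV derives the main theorems, Section V treats qubits, and Section VI concludes. The longer proofs are in the appendices.

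## II. Preliminaries

The carrier has dimension $d\ge2$. It is called $A$ at the input and $B$ at the output, and $A'$ is a further copy of $\mathbb C^d$. The binary entropy is $H_2$, and $\|\cdot\|$ is the operator norm. The constants $\kappa>0$ and $\gamma\in(0,1)$ may change from line to line. They depend only on the fixed channel, or fixed finite family of channels, under discussion.

### A. Capacity and Simulation

We write $\mathcal Q(\mathcal N)$ for the unassisted quantum capacity of a channel $\mathcal N$.

**Definition 1 (Simulation).** We write $\mathcal N\succeq_\varepsilon\mathcal M$ if $\|\mathcal R\circ\mathcal N-\mathcal M\|_\diamond\le\varepsilon$ for some channel $\mathcal R$. We omit $\varepsilon$ when it is zero. Two channels are *equivalent* if each simulates the other exactly.

**Definition 2 (Transmission error).** With $\mathcal R$ ranging over channels, and $\psi$ over pure states of the input and a reference system,
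$$\operatorname{err}(\mathcal N)=\min_{\mathcal R}\max_\psi\Big(1-\langle\psi|(\mathcal I\otimes\mathcal R\circ\mathcal N)(\psi)|\psi\rangle\Big).$$

We use four known facts.

- **(F1)** If two channels with output dimension $D$ are at diamond distance at most $\varepsilon\le\frac12$, their quantum, classical and private capacities each differ by at most $16\varepsilon\log_2D+8H_2(\varepsilon)$ [23].
- **(F2)** If the complementary channels satisfy $\mathcal N^c\succeq\mathcal M^c$, then $\mathcal M\succeq\mathcal N$. This follows from uniqueness of the Stinespring dilation.
- **(F3)** A channel with $d$-dimensional input has $\mathcal Q=\log_2d$ if and only if it is reversible [6]. This holds if and only if $K^\dagger K'$ is scalar for all $K,K'$ in the span of its Kraus operators [24].
- **(F4)** Two channels at diamond distance $\varepsilon$ have Stinespring isometries at distance at most $\sqrt\varepsilon$ [25].

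### B. Primitive Channels and Classical Paths

Let $\mathcal C_\sigma(X)=\operatorname{Tr}[X]\,\sigma$ denote the constant channel with output $\sigma$.

**Definition 3 (Primitivity).** A channel $\mathcal E$ is *primitive* if $\mathcal E^j\to\mathcal C_\sigma$ for a full-rank state $\sigma$, called its stationary state. A family $\mathcal F_1,\dots,\mathcal F_r$ is *primitive* if some finite cascade of its members, with repetitions allowed, is primitive.

In finite dimension the convergence is exponential:
$$\|\mathcal E^j-\mathcal C_\sigma\|_\diamond\le\kappa\gamma^j.\tag{1}$$
The capacities of a classical path through $N$ copies of $\mathcal E$ therefore tend to zero.

A channel is primitive if and only if one of its powers maps every state to a full-rank state [27]. In particular, a channel with a positive definite Choi matrix is primitive. The same criterion shows that the average $\bar{\mathcal F}=\frac1r\sum_a\mathcal F_a$ of a primitive family is primitive. By the stationary state of the family we mean that of $\bar{\mathcal F}$.

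**Definition 4 (Symmetry group).** The symmetry group of a family is
$$G=\{U\in \mathrm U(d):\ \mathcal F_a(U\rho U^\dagger)=U\mathcal F_a(\rho)U^\dagger\ \text{ for all }a,\rho\}.$$
We call $G$ *trivial* if it contains only scalars.

The stationary state of a primitive family is unique, so it commutes with $G$.

## III. Quantum Paths via the Quantum SWITCH

Let $\mathcal E_1,\dots,\mathcal E_N$ be channels on $\mathbb C^d$, with environments $E_1,\dots,E_N$. For a permutation $\pi$, let $V_\pi:A\to B\otimes E_1\otimes\cdots\otimes E_N$ apply their Stinespring isometries in the order $\pi$. A probability distribution $\mu$ on the orders defines the quantum path
$$\mathcal S_\mu(\rho)=\operatorname{Tr}_{E_1\cdots E_N}\big[Z_\mu\rho Z_\mu^\dagger\big],\qquad Z_\mu=\sum_\pi\sqrt{\mu(\pi)}\,|\pi\rangle_C\otimes V_\pi.\tag{2}$$
This is the usual SWITCH, with the control $C$ prepared in $\sum_\pi\sqrt{\mu(\pi)}|\pi\rangle$. The sender has no access to $C$, nothing is done between the channels, and the receiver obtains $BC$.

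Other control states give nothing more. Any state with diagonal $\mu$ is obtained from the one above by a channel with diagonal Kraus operators, which the receiver can apply at the end.

For $N$ copies of one channel, $\mathcal S_N$ denotes the path with $\mu$ uniform on all $N!$ orders.

**Proposition 1.** *For $N$ copies of any channel, $\mathcal S_N\succeq\mathcal S_\mu$ for every $\mu$.*

*Proof:* See Appendix A. ∎

We next describe the limit of a long path. Let $\sigma=\sum_i\sigma_i|i\rangle\langle i|$ commute with a closed group $G\subseteq\mathrm U(d)$. Conjugates and transposes are taken in this eigenbasis. Put
$$|\sigma\rangle=\sum_i\sqrt{\sigma_i}\,|i\rangle_{A'}|i\rangle_B,\qquad|\sigma_U\rangle=(\bar U\otimes I)|\sigma\rangle=(I\otimes U^\dagger)|\sigma\rangle\quad(U\in G).$$

**Definition 5 (Limit channel).** With $dU$ the normalized Haar measure on $G$,
$$\mathcal L_{G,\sigma}(\rho)=\int_GU\rho U^\dagger\otimes|\sigma_U\rangle\langle\sigma_U|\,dU.\tag{3}$$

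The message is thus rotated by an unknown symmetry $U$, and arrives with one copy of a state $|\sigma_U\rangle$ that carries information about $U$. We have $\langle\sigma_U|\sigma_{U'}\rangle=\operatorname{Tr}[\sigma UU'^\dagger]$. These states therefore identify $U$ up to a phase exactly when
$$\operatorname{Tr}[\sigma U]=0\quad\text{for every non-scalar }U\in G.\tag{4}$$
Condition (4) holds automatically if $G$ is trivial.

**Proposition 2 (Lower bound).** *Let $\mathcal F_1,\dots,\mathcal F_r$ be a primitive family with symmetry group $G$ and stationary state $\sigma$. Consider a list consisting of $n$ copies of each $\mathcal F_a$ and any finite number of arbitrary further channels on $\mathbb C^d$. There is a distribution $\mu$ on the orders of the list such that*
$$\mathcal S_\mu\succeq_{\kappa/\sqrt n}\mathcal L_{G,\sigma}.$$
*If (4) holds, then also $\operatorname{err}(\mathcal S_\mu)\le\kappa/n$. If $G$ is trivial, this error is achieved by a decoder acting on the control alone. The constant $\kappa$ depends only on the family.*

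*Proof:* See Appendix B. ∎

The mechanism is as follows. Along a definite order, the environments form a record whose first few entries contain the message. When the orders are superposed, the receiver can rebuild such a record from the control, but only in an unknown basis. The later entries carry almost no trace of the message, so they can be measured to learn that basis. They determine it up to a symmetry of the noise.

The remaining ambiguity cannot be removed.

**Proposition 3 (Upper bound).** *Let $\mathcal E_1,\dots,\mathcal E_N$ be covariant under a closed group $G\subseteq\mathrm U(d)$, and let the state $\sigma$ commute with $G$. Suppose that the cascade of these channels in every order is within $\varepsilon$ of $\mathcal C_\sigma$ in diamond norm. Then, for every $\mu$,*
$$\mathcal L_{G,\sigma}\succeq_{2d\sqrt\varepsilon}\mathcal S_\mu.$$

*Proof:* See Appendix C. ∎

## IV. Channels in Arbitrary Dimension

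### A. Identical Channels

**Theorem 1.** *Let $\mathcal E$ be primitive, with symmetry group $G$ and stationary state $\sigma$. For $N$ copies of $\mathcal E$,*
$$\mathcal S_N\succeq_{\kappa/\sqrt N}\mathcal L_{G,\sigma}\qquad\text{and}\qquad\mathcal L_{G,\sigma}\succeq_{\kappa\gamma^N}\mathcal S_N.\tag{5}$$
*Consequently,*
$$\max_\mu\mathcal Q(\mathcal S_\mu)=\mathcal Q(\mathcal S_N)=\mathcal Q(\mathcal L_{G,\sigma})+O\!\left(\frac{\log N}{\sqrt N}\right),\tag{6}$$
*and the same holds for the classical and private capacities.*

*Proof:* Propositions 1 and 2, with $r=1$, give the first relation in (5). Proposition 3 and (1) give the second.

Processing at the receiver cannot increase a capacity, so it remains to apply (F1). In the first relation the output dimension is $d^3$. In the second it is $d\,N!$, and $\gamma^N\log(d\,N!)$ is exponentially small. ∎

**Theorem 2.** *For a primitive channel $\mathcal E$, the following are equivalent:*

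1. $\mathcal Q(\mathcal S_N)\to\log_2d$;
2. $\operatorname{err}(\mathcal S_N)\to0$;
3. *condition (4) holds.*

*When they hold, there are constants $\kappa_1,\kappa_2>0$, depending on $\mathcal E$, such that for all large $N$*
$$\frac{\kappa_1}N\le\min_\mu\operatorname{err}(\mathcal S_\mu)=\operatorname{err}(\mathcal S_N)\le\frac{\kappa_2}N.\tag{7}$$

*Proof:* See Appendix D. ∎

**Corollary 1.** *For every $d\ge2$, the set of channels on $\mathbb C^d$ has an open dense subset of full Lebesgue measure whose members are primitive and have trivial symmetry group. For each of them,*
$$\mathcal Q(\mathcal S_N)\to\log_2d\qquad\text{and}\qquad\operatorname{err}(\mathcal S_N)=\Theta(1/N).$$
*This subset contains entanglement-breaking channels arbitrarily close to the completely depolarizing channel.*

*Proof:* Every symmetry of $\mathcal E$ commutes with $\mathcal E(I)$ and $\mathcal E^2(I)$. Hence $G$ is trivial whenever the map
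$$\Delta_{\mathcal E}:X\mapsto\big([X,\mathcal E(I)],\,[X,\mathcal E^2(I)]\big)$$
is injective on traceless matrices. On that subspace, $\det(\Delta_{\mathcal E}^\dagger\Delta_{\mathcal E})$ is a polynomial function of $\mathcal E$ in the real affine space of Hermiticity-preserving, trace-preserving maps.

This polynomial is not identically zero. Let $A_1$ be real, diagonal and traceless, with distinct diagonal entries. Let $A_2$ have zeros on the diagonal and ones elsewhere. The map
$$\mathcal E(X)=\operatorname{Tr}[X]\,\frac{I+A_1}d+\operatorname{Tr}[A_1X]\,A_2$$
has $\mathcal E(I)=I+A_1$ and $\mathcal E^2(I)=I+A_1+\operatorname{Tr}[A_1^2]A_2$. Only scalars commute with both.

The zero set of the polynomial is thus closed and has measure zero. So is the boundary of the convex set of channels, and interior channels are primitive. Theorem 2 applies to all remaining channels. Finally, every channel in a neighborhood of the completely depolarizing one is entanglement-breaking [28]. ∎

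*Remark 1.* For these channels the message can be recovered from the control alone, although the sender never touches the control. The effect thus relies on delivering a large control system without noise. This is the standard assumption in [1] and [4]–[10], and its cost as a resource is discussed in [14], [15]. The decoder also uses a description of $\mathcal E$.

### B. Non-Identical Channels

Proposition 2 already shows that the weakest link need not limit a quantum path at all. Take any channels, even completely depolarizing ones, and add $n$ copies of one channel from Corollary 1. Some quantum path through all of them has error $O(1/n)$. Exact copies are not needed either.

**Theorem 3.** *Let $\mathcal E_1,\mathcal E_2,\dots$ be a sequence of channels on $\mathbb C^d$. Suppose that finitely many of its subsequential limits form a primitive family satisfying (4). Then the quantum paths through $\mathcal E_1,\dots,\mathcal E_N$ satisfy*
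$$\min_\mu\operatorname{err}(\mathcal S_\mu)\to0\qquad\text{and}\qquad\max_\mu\mathcal Q(\mathcal S_\mu)\to\log_2d.$$
*The hypothesis holds almost surely if the channels are drawn independently from one distribution that has a density on the set of all channels.*

*Proof:* Let $\mathcal F_1,\dots,\mathcal F_r$ be the family, and fix $n$ and $\eta>0$. For large $N$ the list contains $r$ disjoint groups of $n$ channels, with those of group $a$ within $\eta$ of $\mathcal F_a$. Replace each of them with the corresponding $\mathcal F_a$.

By (F4), for suitable dilations this changes every $V_\pi$, and hence every $Z_\mu$, by at most $rn\sqrt\eta$. Proposition 2 then gives
$$\min_\mu\operatorname{err}(\mathcal S_\mu)\le\kappa/n+2rn\sqrt\eta.$$
Letting $N\to\infty$, then $\eta\to0$, then $n\to\infty$ proves the first limit. The second follows from (F1), since error $\epsilon$ implies diamond distance at most $2\sqrt\epsilon$ from the identity after decoding.

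The support of a distribution with a density contains a channel from Corollary 1. That channel is almost surely a subsequential limit. ∎

### C. Symmetric Channels

When (4) fails, the capacity still has a single-letter formula if the symmetries commute up to phases.

**Proposition 4.** *Suppose that the operators $U\otimes\bar U$, $U\in G$, commute, and let $P_\chi$ be their joint eigenprojectors on $AA'$. Put $M_\chi=\operatorname{Tr}_{A'}[P_\chi(I\otimes\sigma)]$. Then*
$$\mathcal Q(\mathcal L_{G,\sigma})=\max_\rho\sum_\chi q_\chi\,S\!\left(\frac{\sqrt{M_\chi}\,\rho\sqrt{M_\chi}}{q_\chi}\right),\qquad q_\chi=\operatorname{Tr}[M_\chi\rho],\tag{8}$$
*where $S$ is the von Neumann entropy. The function being maximized is concave.*

*Proof:* By orthogonality of characters, $\mathcal L_{G,\sigma}$ has Kraus operators $L_\chi=P_\chi(I\otimes|\sigma\rangle)$. They satisfy $L_\chi^\dagger L_{\chi'}=\delta_{\chi\chi'}M_\chi$. The environment thus receives only the classical label $\chi$, which the receiver can read too.

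The channel is therefore degradable. Its coherent information is concave, and its maximum is the capacity [26]. The entropy of the label cancels in the coherent information, which leaves (8). ∎

Depolarizing channels lie at the opposite extreme, since every unitary is a symmetry.

**Corollary 2.** *For every depolarizing channel other than the identity, the limit channel is equivalent to*
$$\mathcal L_{\rm dep}(\rho)=\frac\rho{d^2}\ \oplus\ \Big(\frac Id-\frac\rho{d^2}\Big),\tag{9}$$
*and $\mathcal Q(\mathcal L_{\rm dep})\le(\log_2d)/d^2$. For completely depolarizing channels, $\mathcal L_{\rm dep}\succeq\mathcal S_\mu$ holds exactly, for every $N$ and $\mu$.*

*Proof:* Here $G=\mathrm U(d)$ and $\sigma=I/d$. The representation $U\otimes\bar U$ has two inequivalent irreducible components: the maximally entangled vector and its orthogonal complement. Averaging over it is equivalent to measuring $AA'$ with these two projectors and keeping the outcome and $B$. This gives (9).

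The second branch of (9) is a measure-and-prepare map [10]. Over many uses, reveal its measurement outcomes to the receiver, which cannot reduce the coherent information. Conditioned on all classical data, the coherent information is at most $\log_2d$ times the number of uses in the first branch. This proves the bound.

The last claim is Proposition 3 with $\varepsilon=0$. ∎

*Remark 2.* Channel (9) is also the limit reached with cyclic orders in [10]. For completely depolarizing channels, the non-cyclic orders studied in [7]–[9] can therefore never beat the cyclic limit. Partial depolarization, however weak, leads to the same limit. By Corollary 1, an arbitrarily small perturbation raises the limiting capacity to $\log_2d$. The convergence in Corollary 1 is consequently not uniform in the channel.

## V. Qubit Channels

### A. Arbitrary Primitive Channels

For a qubit, $G$ acts as a group of rotations of the Bloch ball. Let $s$ and $1-s$ be the eigenvalues of $\sigma$.

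**Corollary 3.** *The symmetry group of a primitive qubit channel is one of the six groups in Table I, and $\lim_N\mathcal Q(\mathcal S_N)$ is as listed there.*

*Proof:* See Appendix E. ∎

**Table I.** Limiting quantum capacity for primitive qubit channels.

| Group of rotations | $\lim_N\mathcal Q(\mathcal S_N)$ |
|---|---|
| trivial | $1$ |
| $\mathbb Z_2$ (one half-turn) | $H_2(s)$ |
| $\mathrm{SO}(2)$ | $\max_{0\le x\le1}q_xH_2(sx/q_x)$, where $q_x=sx+(1-s)(1-x)$ |
| $D_2$ (three orthogonal half-turns) | $1$ |
| $\mathrm O(2)$ | $1/2$ |
| $\mathrm{SO}(3)$ (depolarizing channels) | $\mathcal Q(\mathcal L_{\rm dep})\le1/4$ |

### B. Pairs of Pauli Channels

We now return to the channels studied in [1]. Let $\mathcal D$ and $\mathcal E$ be Pauli channels, with error probabilities $p^{\mathcal D}_\alpha$ and $p^{\mathcal E}_\alpha$ for $\alpha\in\{X,Y,Z\}$. Put $v_\alpha=(p^{\mathcal D}_\alpha,p^{\mathcal E}_\alpha)$.

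**Corollary 4.** *Suppose that $\mathcal D\circ\mathcal E$ is primitive. For quantum paths through $n$ copies of each channel,*
$$\lim_{n\to\infty}\max_\mu\mathcal Q(\mathcal S_\mu)=\begin{cases}1&\text{if }v_X,v_Y,v_Z\text{ are distinct},\\ 1/2&\text{if exactly two of them coincide},\\ \mathcal Q(\mathcal L_{\rm dep})\le1/4&\text{if all three coincide}.\end{cases}$$

*Proof:* Pauli channels commute, so every order gives the cascade $(\mathcal D\circ\mathcal E)^n$. This converges exponentially to $\mathcal C_{I/2}$. As in Theorem 1, Propositions 2 and 3 show that the limit is $\mathcal Q(\mathcal L_{G,I/2})$, where $G$ is the common symmetry group.

A Pauli channel multiplies the Bloch axis $\alpha$ by $2(p_0+p_\alpha)-1$, where $p_0$ is the probability of no error. In the three cases, the rotations commuting with both channels form $D_2$, $\mathrm O(2)$ and $\mathrm{SO}(3)$, respectively. The values are computed in Appendix E. ∎

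### C. Bit- and Phase-Flip Channels

**Corollary 5.** *Take $n$ bit-flip channels with flip probability $p\in(0,1)$ and $n$ phase-flip channels with flip probability $q\in(0,1)$. There are quantum paths through them with error $O(1/n)$, whose quantum capacities tend to one.*

*Proof:* The cascade of the two channels strictly contracts all three Bloch axes, so it is primitive. The vectors $v_X=(p,0)$, $v_Y=(0,0)$ and $v_Z=(0,q)$ are distinct. Thus $G$ consists of the Pauli operators and their phase multiples, and $\sigma=I/2$. Condition (4) holds, and Proposition 2 and Corollary 4 apply. ∎

For $p=q=\frac12$, every classical path through these channels is completely depolarizing. The upper bound of [1] for the quantum path with $n=1$ is $\frac12$. Adding more copies of the same two channels raises the capacity towards one.

*Remark 3.* The lower bounds in [1] average the capacities of the channels heralded by the control. Such averaging is valid with two-way classical communication, but can fail without it, as the erasure channel shows. We do not use it, and all capacities in this paper are unassisted.

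## VI. Conclusions

For copies of a primitive channel, the limit of a long quantum path depends on the noise only through its symmetry group and its stationary state. Almost every channel has no symmetry, and its path becomes noiseless with error $\Theta(1/N)$. Depolarizing noise, the most studied example, is in this respect atypical.

We have not determined the number $\mathcal Q(\mathcal L_{\rm dep})$. Nor have we classified paths made only of a non-primitive channel, such as an erasure channel. It also remains open how small the control can be made, and how much noise it can tolerate.

## Appendix A: Proof of Proposition 1

For an isometry $V:A\to A\otimes E$, let $V^{[m]}:A\to B\otimes E^{\otimes m}$ be its $m$-fold iteration, and put
$$\Omega_m(\rho)=\operatorname{Tr}_B\big[V^{[m]}\rho V^{[m]\dagger}\big].$$
We call the factors of $E^{\otimes m}$ *sites*. Let $P_\pi$ permute the sites, and let $\operatorname{Sym}(X)$ be the average of $P_\pi XP_\pi^\dagger$ over all $\pi$.

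For identical channels with dilation $V$, we have $V_\pi=P_\pi V^{[N]}$. The complement of $\mathcal S_\mu$ is therefore
$$\rho\mapsto\sum_\pi\mu(\pi)P_\pi\Omega_N(\rho)P_\pi^\dagger.$$
Following it with $\operatorname{Sym}$ gives $\operatorname{Sym}\circ\,\Omega_N$, the complement of $\mathcal S_N$. The claim follows from (F2). ∎

## Appendix B: Proof of Proposition 2

We may assume that $n$ is large. Let $V_a:A\to A\otimes E_a$ be a minimal dilation of $\mathcal F_a$, and put
$$E=\bigoplus_aE_a,\qquad V=\frac1{\sqrt r}\sum_aV_a,\qquad\mathsf K=\prod_a\mathrm U(E_a)\subseteq\mathrm U(E).$$
Then $V$ is a dilation of $\bar{\mathcal F}$. Define $V^{[m]}$ and $\Omega_m$ as in Appendix A. For a unitary $g$ on $E$, write $g\cdot X$ for the conjugation of $X$ by $g$ on every site.

By uniqueness of minimal dilations, each $U\in G$ determines a unique $h_U\in\mathsf K$ with $(U\otimes h_U)V=VU$. Iterating,
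$$(U\otimes h_U^{\otimes m})V^{[m]}=V^{[m]}U.\tag{10}$$

Discarding $j$ consecutive sites applies $\bar{\mathcal F}^j$ to the carrier. Let $X$ act on sites before such a gap, and let $X'$ act on the $\ell$ sites after it. By (1), expectations in any state $\Omega_m(\rho)$ satisfy
$$\big|\langle XX'\rangle-\langle X\rangle\operatorname{Tr}[\Omega_\ell(\sigma)X']\big|\le\kappa\gamma^j\|X\|\|X'\|.\tag{11}$$

### Step 1: Rebuilding the environments from the control

**Lemma 1.** *Let $m=\lfloor n/10\rfloor$. There is a distribution $\mu$ with $\mathcal S_\mu\succeq_{\kappa\gamma^n}\mathcal T$, where*
$$\mathcal T(\rho)=\int_{\mathsf K}g\cdot\Big[\Omega_m(\rho)\otimes\Omega_m(\sigma)\otimes V^{[m]}\sigma V^{[m]\dagger}\Big]\,dg.\tag{12}$$
*The simulation acts only on the control.*

*Proof:* First consider, on $k$ copies of a space $E_a$, the channel
$$\Gamma(X)=\frac1{k!}\sum_{\pi,\pi'}\operatorname{Tr}\big[P_\pi XP_{\pi'}^\dagger\big]\,|\pi\rangle\langle\pi'|.$$
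Its complement is $\operatorname{Sym}$. Schur–Weyl duality gives $E_a^{\otimes k}=\bigoplus_\lambda\mathsf U_\lambda\otimes\mathsf P_\lambda$, where the unitary group acts irreducibly on $\mathsf U_\lambda$ and the permutations act irreducibly on $\mathsf P_\lambda$.

The channel $\operatorname{Sym}$ is equivalent to measuring $\lambda$ and keeping $(\lambda,\mathsf U_\lambda)$. The average over $g\in\mathrm U(E_a)$ is equivalent to measuring $\lambda$ and keeping $(\lambda,\mathsf P_\lambda)$. These last two measuring channels are complementary to each other. Hence (F2) gives
$$\Gamma\succeq\Big(X\mapsto\int_{\mathrm U(E_a)}g\cdot X\,dg\Big).\tag{13}$$

We now define $\mu$. Draw a word $w\in\{1,\dots,r\}^{5m}$ uniformly. It gives the types of the channels in the first $3m$ and the last $2m$ positions of the order. Let $c=(c_a)$ count its letters, so that $c_a\le n/2$. Assign the first $c_a$ copies of $\mathcal F_a$ to the positions of type $a$ by a uniformly random permutation $\pi_a$.

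Place all remaining channels in the middle, in an order that depends only on $c$. If the primitive cascade of the family has length $L$, let the middle part end with $\lfloor n/(2L)\rfloor$ repetitions of it. Enough copies remain for this. Let $\tau$ be the stationary state of that cascade. Whatever the other channels are, the middle part is then a channel $\mathcal M_c$ with
$$\|\mathcal M_c-\mathcal C_\tau\|_\diamond\le\kappa\gamma^n.\tag{14}$$

Distinct tuples $(w,\pi_1,\dots,\pi_r)$ give distinct orders, so they label orthogonal control states. Let $\Pi_c$ project $E^{\otimes5m}$ onto the sum of the spaces $E_{w_1}\otimes\cdots\otimes E_{w_{5m}}$ whose words have count $c$. Sorting the sites by type identifies the range of $\Pi_c$ with
$$\operatorname{span}\{|w\rangle:w\text{ has count }c\}\otimes\bigotimes_aE_a^{\otimes c_a}.$$
Under this identification, $g=(g_a)\in\mathsf K$ acts as $I\otimes\bigotimes_ag_a^{\otimes c_a}$.

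Let $Y_c$ be the state on $B\otimes E^{\otimes5m}$ obtained from $\rho$ by applying $V^{[3m]}$, then $\mathcal M_c$, then $V^{[2m]}$. By (2), the diagonal block of $\mathcal S_\mu(\rho)$ with count $c$ is obtained from $\Pi_cY_c\Pi_c$ by applying $\Gamma$ to each factor $E_a^{\otimes c_a}$. The receiver measures $c$ and uses (13) on each factor. This produces exactly
$$\sum_c\int_{\mathsf K}g\cdot(\Pi_cY_c\Pi_c)\,dg.$$

There are only polynomially many counts. By (14), replacing every $\mathcal M_c$ with $\mathcal C_\tau$ therefore costs at most $\kappa\gamma^n$ in diamond norm. After this replacement, $Y_c$ becomes
$$Y=\Omega_{3m}(\rho)\otimes V^{[2m]}\tau V^{[2m]\dagger},$$
which does not depend on $c$. The phases in $\mathsf K$ already remove coherence between different counts, so the sum equals $\int_{\mathsf K}g\cdot Y\,dg$.

Finally, discard the second and fourth groups of $m$ sites. By (1), the result is (12) up to a further error $\kappa\gamma^m$. ∎

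We call the three factors in (12) the *head*, the *probe* and the *tail*. The carrier $B$ belongs to the tail.

### Step 2: Estimating the unknown basis

Let $\mathsf H=\{\lambda h_U:\ |\lambda|=1,\ U\in G\}$, a compact subset of $\mathsf K$. Distances in $\mathsf K$ are taken in operator norm.

**Lemma 2.** *There is a measurement of the probe, with outcome $\hat g\in\mathsf K$, such that for every $g\in\mathsf K$ the state $g\cdot\Omega_m(\sigma)$ gives*
$$\mathbb E\big[\operatorname{dist}(\hat g^{-1}g,\mathsf H)^2\big]\le\kappa/m.$$

*Proof:* Put $\omega_\ell=\Omega_\ell(\sigma)$, and let $\mathsf K_\ell$ be its stabilizer in $\mathsf K$. These closed subgroups decrease with $\ell$. Since $\mathsf K$ is a compact Lie group, they are eventually constant. We first show that their intersection lies in $\mathsf H$.

Let $h$ belong to every $\mathsf K_\ell$, and define the contraction $T_h(X)=V^\dagger(X\otimes h)V$. The rank of $\omega_\ell$ is at most $d^2$, so
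$$\frac1{d^2}\le\operatorname{Tr}\big[\omega_\ell\,(h\cdot\omega_\ell)\big]=\sum_{i,j,b,b'}\sigma_i\sigma_j\,\big|\langle i|T_h^\ell(|b\rangle\langle b'|)|j\rangle\big|^2$$
for all $\ell$. Thus $T_h^\ell$ does not tend to zero, and $T_h(X)=\lambda X$ for some $X\ne0$ and $|\lambda|=1$. Setting $D=(I-VV^\dagger)(X\otimes h)V$, we have
$$\bar{\mathcal F}^*(X^\dagger X)-X^\dagger X=D^\dagger D,$$
where the star denotes the adjoint map.

The left side has zero expectation in $\sigma$. Since $\sigma$ has full rank, $D=0$. Then $X^\dagger X$ is a fixed point of $\bar{\mathcal F}^*$, so it is scalar by primitivity. Rescale $X$ to a unitary $U$. The equation $D=0$ reads $(U\otimes h)V=\lambda VU$. As $h$ is block diagonal, this holds for each $V_a$ separately. Hence $U\in G$ and $h=\lambda h_U$.

We can therefore fix $\ell$ with $\mathsf K_\ell\subseteq\mathsf H$. The orbit map embeds the compact manifold $\mathsf K/\mathsf K_\ell$ smoothly in a matrix space, so its inverse is Lipschitz:
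$$\operatorname{dist}(h,\mathsf K_\ell)\le\kappa\,\|h\cdot\omega_\ell-\omega_\ell\|_2\qquad(h\in\mathsf K).\tag{15}$$

Split the probe into $\lfloor m/\ell\rfloor$ blocks of $\ell$ sites. Each block has marginal $g\cdot\omega_\ell$. Measure every block with one fixed informationally complete measurement, and average the associated unbiased linear estimates to get $\hat\omega$. By (11), covariances between blocks decay exponentially with their distance, uniformly in $g$. Hence
$$\mathbb E\,\|\hat\omega-g\cdot\omega_\ell\|_2^2\le\kappa/m.$$

Choose $\hat g$ to minimize $\|\hat g\cdot\omega_\ell-\hat\omega\|_2$. Then $\|\hat g\cdot\omega_\ell-g\cdot\omega_\ell\|_2\le2\|\hat\omega-g\cdot\omega_\ell\|_2$. Applying (15) to $h=\hat g^{-1}g$ completes the proof. ∎

### Step 3: Decoding in a slightly wrong basis

The next lemma is also used in Appendix C.

**Lemma 3.** *Let $Z:A\to F\otimes B$ be an isometry whose channel to $B$ is within $\varepsilon$ of $\mathcal C_\sigma$. Define $M:AA'\to F$ by*
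$$Z|\psi\rangle=\sum_bM(|\psi\rangle|b\rangle)\otimes|b\rangle_B.$$
*If $J$ is an isometry from $AA'$ into a space containing $F$, with $J|M|=M$, then*
$$\big\|Z-(J\otimes I_B)(I_A\otimes|\sigma\rangle)\big\|\le d\sqrt\varepsilon.$$
*If $d\varepsilon<\min_i\sigma_i$, such a $J$ exists with values in $F$.*

*Proof:* The operator $M^\dagger M$ is the transpose of the unnormalized Choi matrix of the channel to $B$. Thus $\|M^\dagger M-I\otimes\sigma\|\le d\varepsilon$. For positive operators, $\|\sqrt X-\sqrt Y\|\le\|X-Y\|^{1/2}$, so $\||M|-I\otimes\sqrt\sigma\|\le\sqrt{d\varepsilon}$. The vector $\sum_b|b\rangle|b\rangle$ has norm $\sqrt d$, which gives the bound. If $d\varepsilon<\min_i\sigma_i$, then $M$ is injective and we take $J=M|M|^{-1}$. ∎

An error in the basis affects all $m$ sites. The following decoder keeps its effect from growing with $m$.

**Lemma 4.** *Let $V$ be any dilation of a primitive channel. There are channels $\mathcal R_m$ from $E^{\otimes m}$ to $A$ with the following property. For every unitary $\delta$ on $E$, the channel $\rho\mapsto\mathcal R_m(\delta\cdot\Omega_m(\rho))$ has infidelity at most*
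$$\kappa\,(\|\delta-I\|+\gamma^m)^2$$
*on every pure state of the input and a reference.*

*Proof:* By (1) and Lemma 3, we can fix $\ell$ and an isometry $J:AA'\to E^{\otimes\ell}$ such that
$$W=V^{[\ell]}\quad\text{and}\quad W'=(J\otimes I_B)(I_A\otimes|\sigma\rangle)$$
satisfy $\|W-W'\|\le\frac1{12}$. Choose a space $F_0\supseteq A'$ and an isometry $\hat J:E^{\otimes\ell}\to A\otimes F_0$ such that $\hat JJ$ is the inclusion of $AA'$. Define the isometry
$$R=W^\dagger\oplus(\hat J\otimes I_B)(I-WW^\dagger):\quad E^{\otimes\ell}\otimes B\to A\otimes\big(\mathbb C\oplus(F_0\otimes B)\big).$$
It inverts $W$ exactly: $RW=I\oplus0$.

For an operator $Y:\mathbb C^d\to\mathbb C^d\otimes F$, with $F$ any auxiliary space, put
$$\nu(Y)=\min_{f\in F}\big\|Y-I\otimes|f\rangle\big\|.$$
We claim that, when $Y$ acts on $B$,
$$\nu(RYW)\le\tfrac12\,\nu(Y).\tag{16}$$

To see this, write $Y=I\otimes|f\rangle+X$ with $\|X\|=\nu(Y)$. Since $RW=I\oplus0$, the first term contributes the identity tensored with a vector. The second contributes
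$$RXW=W^\dagger XW\oplus\hat J\big(XW-WW^\dagger XW\big).$$
Replacing the six occurrences of $W$ on the right with $W'$ changes this by at most $\frac6{12}\|X\|$. With $|f'\rangle=\langle\sigma|X|\sigma\rangle\in F$, the new expression is
$$I_A\otimes\Big(|f'\rangle\oplus\big(X|\sigma\rangle-|\sigma\rangle|f'\rangle\big)\Big).$$
This is again the identity tensored with a vector, which proves (16).

The decoder uses the first $t=\lfloor m/\ell\rfloor$ blocks of $\ell$ sites. It prepares a $d$-dimensional register in a fixed state, as a substitute for the missing carrier. It applies $R$ to this register and block $t$, then to the resulting $d$-dimensional output and block $t-1$, and so on down to block $1$.

The overall channel has a Stinespring isometry $Y_t$ given by
$$Y_{j+1}=R\,(\delta^{\otimes\ell}\otimes Y_j)\,W,$$
where $Y_0$ moves the true carrier to an auxiliary space and prepares the fixed state. We have $\nu(Y_0)\le1$. By (16),
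$$\nu(Y_{j+1})\le\tfrac12\nu(Y_j)+\ell\|\delta-I\|,\qquad\text{so}\qquad\nu(Y_t)\le2^{-t}+2\ell\|\delta-I\|.$$
For any pure input $\psi$, the component of $Y_t|\psi\rangle$ orthogonal to $|\psi\rangle$ has norm at most $\nu(Y_t)$. The infidelity is thus at most $\nu(Y_t)^2$. ∎

### Step 4: The complete decoder

The tail can be decoded by reading it backwards. Let $K_k$ be the Kraus operators of $V$, and put $\tilde K_k=\sigma^{1/2}K_k^T\sigma^{-1/2}$. Stationarity of $\sigma$ gives $\sum_k\tilde K_k^\dagger\tilde K_k=I$, so these operators define a channel. Its $j$-th power is
$$X\mapsto\sigma^{1/2}\Big[(\bar{\mathcal F}^*)^j\big(\sigma^{-1/2}X^T\sigma^{-1/2}\big)\Big]^T\sigma^{1/2}.$$
This tends to $\mathcal C_\sigma$, so the channel is primitive. Let $\tilde\Omega_m$ be its $m$-site environment map, and let $\tilde{\mathcal R}_m$ be its decoder from Lemma 4.

Since $(I\otimes K_k)|\sigma\rangle=(\tilde K_k\otimes I)|\sigma\rangle$, we have
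$$(I\otimes K_{k_m}\cdots K_{k_1})|\sigma\rangle=(\tilde K_{k_1}\cdots\tilde K_{k_m}\otimes I)|\sigma\rangle.$$
Therefore, with the sites listed in reverse order,
$$V^{[m]}\sigma V^{[m]\dagger}=(\tilde\Omega_m\otimes\mathcal I_B)(|\sigma\rangle\langle\sigma|).\tag{17}$$

Given the output of $\mathcal T$, the receiver measures the probe as in Lemma 2 and applies $\hat g^{-1}$ to every site of the head and tail. For fixed $g$, the three factors in (12) are independent. The outcome thus does not depend on the message, and the measurement does not disturb the head or tail.

Fix $g$ and $\hat g$. Write $\hat g^{-1}g=\lambda\,\delta h_U$, with $\|\delta-I\|=\operatorname{dist}(\hat g^{-1}g,\mathsf H)$. By (10) and (17), the head and tail are now
$$\delta\cdot\Omega_m(U\rho U^\dagger)\qquad\text{and}\qquad\delta\cdot(\tilde\Omega_m\otimes\mathcal I_B)(|\sigma_U\rangle\langle\sigma_U|).$$
The receiver applies $\mathcal R_m$ to the head and $\tilde{\mathcal R}_m$ to the sites of the tail. For every pure input $\psi$ with a reference, Lemma 4 shows that the result has fidelity at least $1-\eta$ with
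$$U|\psi\rangle\otimes|\sigma_U\rangle,\tag{18}$$
where $\eta=\kappa(\|\delta-I\|+\gamma^m)^2$. By Lemma 2, $\mathbb E\,\eta\le\kappa/n$.

To simulate $\mathcal L_{G,\sigma}$, the receiver finally applies $U'\otimes\bar U'$ to $AA'$, with $U'\in G$ Haar random. This maps (18) to $(\mathcal I\otimes\mathcal L_{G,\sigma})(\psi)$, whatever $U$ is. Including the error of Lemma 1, the diamond distance is at most
$$2\,\mathbb E\sqrt\eta+\kappa\gamma^n=O(n^{-1/2}).$$

If (4) holds, the states $|\sigma_U\rangle$ of non-proportional symmetries are orthogonal. The receiver instead measures them and undoes $U$, which maps (18) to $\psi$. The error is at most $\mathbb E\,\eta+\kappa\gamma^n=O(1/n)$. If $G$ is trivial, only the head and probe are needed, and both come from the control. ∎

## Appendix C: Proof of Proposition 3

Use minimal dilations of the $N$ channels. Covariance gives, for each $U\in G$, a unitary $H_U$ on $E_1\cdots E_N$ such that $(U\otimes H_U)V_\pi=V_\pi U$ for every $\pi$. The same relation then holds for $Z_\mu$.

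The channel from $A$ to $B$ is a mixture of cascades, so it is within $\varepsilon$ of $\mathcal C_\sigma$. Define $M$ from $Z_\mu$ as in Lemma 3, with $F=C\otimes E_1\cdots E_N$. The covariance relation becomes
$$H_UM=M(U\otimes\bar U).$$
Hence $|M|$ commutes with $U\otimes\bar U$. The partial isometry $J_0$ in the polar decomposition $M=J_0|M|$ thus satisfies the same relation as $M$.

Enlarge the environment to $(E_1\cdots E_N)\oplus AA'$, and let $H_U$ act as $U\otimes\bar U$ on the new summand. For any fixed order $\pi_0$, put
$$J=J_0\oplus\big(|\pi_0\rangle_C\otimes(I-J_0^\dagger J_0)\big).$$
This is an isometry with $J|M|=M$ and $H_UJ=J(U\otimes\bar U)$.

Let $\mathcal R$ apply $J$ to $AA'$ and discard the enlarged environment, keeping $BC$. Since $H_U$ acts only on the discarded system, $\mathcal R$ is unchanged when its input is conjugated by $U\otimes\bar U$. Therefore
$$\mathcal R\big(\mathcal L_{G,\sigma}(\rho)\big)=\mathcal R\big(\rho\otimes|\sigma\rangle\langle\sigma|\big).$$
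The right side has Stinespring isometry $(J\otimes I_B)(I_A\otimes|\sigma\rangle)$. By Lemma 3, this is within $d\sqrt\varepsilon$ of $Z_\mu$. The two channels are thus within $2d\sqrt\varepsilon$ in diamond norm. ∎

## Appendix D: Proof of Theorem 2

Propositions 1 and 2 show that statement 3 implies the upper bound in (7), and hence statement 2. Proposition 1 also gives the equality in (7). Statement 2 implies statement 1 by (F1).

Suppose that statement 1 holds. Theorem 1 gives $\mathcal Q(\mathcal L_{G,\sigma})=\log_2d$. The Kraus operators of $\mathcal L_{G,\sigma}$ span the same space as the operators $L_U=U\otimes|\sigma_U\rangle$. By (F3), $L_I^\dagger L_U=\operatorname{Tr}[\sigma U^\dagger]\,U$ is scalar for every $U\in G$. This is (4).

It remains to prove the lower bound in (7). Let $V$ be a dilation of $\mathcal E$. A primitive channel is not reversible, since its powers do not preserve trace distance. By (F3), there is a Hermitian $O$ on $E$ for which $A_O=V^\dagger(I\otimes O)V$ is not scalar. Subtracting a scalar from $O$, we arrange that $\operatorname{Tr}[\sigma A_O]=0$.

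By (1), the series $A_\infty=\sum_{j\ge0}(\mathcal E^*)^j(A_O)$ converges. It satisfies $A_\infty-\mathcal E^*(A_\infty)=A_O\ne0$, so it is not scalar. Choose unit eigenvectors $\psi_1,\psi_2$ of $A_\infty$ whose eigenvalues differ by $\beta>0$.

Consider the observable $O_{\rm tot}=\sum_{j=1}^NO_j$ on the environments of $\mathcal S_N$. It is permutation invariant, so on input $\psi_i$ it has the same distribution as in the state $\Omega_N(\psi_i)$. Its mean is
$$\sum_{j=0}^{N-1}\langle\psi_i|(\mathcal E^*)^j(A_O)|\psi_i\rangle.$$
For large $N$, the two means therefore differ by at least $\beta/2$. By (11), both second moments are at most $\kappa N$.

Let $Y:A\to A\otimes F$ be a dilation of $\mathcal S_N$ followed by an optimal decoder, where $F$ includes the $N$ environments. Write $Y=I\otimes|f\rangle+X$, with $|f\rangle=\frac1d\operatorname{Tr}_AY$. The infidelity on a maximally entangled input is $\|X\|_2^2/d$. Hence $\|X\|^2\le d\operatorname{err}(\mathcal S_N)$.

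Let $\Pi_x$ be the spectral projectors of $O_{\rm tot}$, and put $a_i(x)=\|\Pi_xY\psi_i\|$. Since $\big|a_i(x)-\|\Pi_xf\|\big|\le\|\Pi_xX\psi_i\|$, we have $\|a_1-a_2\|_{\ell^2}\le2\|X\|$. The Cauchy–Schwarz inequality gives
$$\frac\beta2\le\Big|\sum_xx\big(a_1(x)^2-a_2(x)^2\big)\Big|\le2\|X\|\cdot2\sqrt{\kappa N}.$$
Thus $\operatorname{err}(\mathcal S_N)\ge\beta^2/(64\,d\,\kappa N)$. ∎

## Appendix E: Proof of Corollary 3

Write the action of the channel on Bloch vectors as $x\mapsto\Lambda x+t$. A rotation is a symmetry if and only if it commutes with $\Lambda$ and fixes $t$. It then also fixes the axial vector of the antisymmetric part of $\Lambda$.

Suppose first that the group fixes no nonzero vector. Then $t=0$, $\Lambda$ is symmetric, and $\sigma=I/2$. The group is $D_2$, $\mathrm O(2)$ or $\mathrm{SO}(3)$, according to whether $\Lambda$ has three, two or one distinct eigenvalues.

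Otherwise the group consists of rotations about one axis, which we take to be $z$, and $\sigma=\operatorname{diag}(s,1-s)$. Under these rotations, $\Lambda$ and $t$ have components only of angular frequencies $0,\pm1,\pm2$. Invariance under a rotation of order at least three therefore forces invariance under all of $\mathrm{SO}(2)$. The group is thus trivial, $\mathbb Z_2$ or $\mathrm{SO}(2)$.

By Theorem 1, it remains to compute $\mathcal Q(\mathcal L_{G,\sigma})$ in each case.

*Trivial group and $D_2$.* Condition (4) holds, because half-turns correspond to traceless unitaries. The limit channel is reversible and has capacity one.

*$\mathbb Z_2$.* In Proposition 4, $M_+=\operatorname{diag}(s,1-s)$ and $M_-=\operatorname{diag}(1-s,s)$. The function in (8) is concave, and it is invariant under conjugating $\rho$ by $X$ or $Z$. It is therefore maximal at $\rho=I/2$, where it equals $H_2(s)$.

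*$\mathrm{SO}(2)$.* One of the operators $M_\chi$ is $\operatorname{diag}(s,1-s)$. The other two have rank one and contribute nothing to (8). Concavity and invariance under $Z$ let us take $\rho=\operatorname{diag}(x,1-x)$, which gives the entry in Table I. For $s=\frac12$ the maximum is $\frac12$.

*$\mathrm O(2)$.* Every element outside $\mathrm{SO}(2)$ is a half-turn, so the states $|\sigma_U\rangle$ of the two cosets span orthogonal subspaces. The receiver can identify the coset and, for the nontrivial one, apply $X\otimes X$ to $AA'$. This produces the limit channel of $\mathrm{SO}(2)$ with $s=\frac12$. Applying $X\otimes X$ with probability $\frac12$ gives the reverse simulation. The capacity is thus $\frac12$.

*$\mathrm{SO}(3)$.* This is Corollary 2 with $d=2$. ∎
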